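# The Number of Hypothesis-Level Graphs Needed to Represent a Family-Based Gatekeeping Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Family-based graphs describe gatekeeping strategies with one vertex per family of hypotheses, whereas standard graphical software uses one vertex per hypothesis. We ask how many hypothesis-level graphs must be entangled to reproduce the decisions of a family-based graph with Bonferroni-based local procedures. Suppose first that each local procedure is graphical or truncated Holm. Let $d$ be the largest number of properly truncated families of size at least three on a path that carries significance level. One graph suffices if and only if $d=0$. Otherwise the number needed lies between $2(4/3)^{d-1}$ and $2^d$, and it equals $2^d$ when $d\le2$ or these families are large. Next, fix a finite library of local procedures that are themselves entangled graphs. The worst-case number over designs with $n$ layers is then either bounded or exponential in $n$. It is bounded exactly when each local procedure is a mixture of graphs with a common error rate function. In the exponential case, exponentially many graphs are needed even to be uniformly at least as powerful. If a fixed, sufficiently small fraction of the significance level may be sacrificed, the worst-case number drops to order $\log n$.

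## 1 Introduction

Confirmatory clinical trials often group their hypotheses into ordered families. In the multistage gatekeeping procedure of Dmitrienko, Tamhane and Wiens (2008), each family is tested by a local procedure, whose error rate function determines how much of the significance level moves on. Qiu, Yu and Guo (2018) extended this construction to directed acyclic graphs whose vertices are families.

The graphs of Bretz et al. (2009) and Burman, Sonesson and Guilbaud (2009) have individual hypotheses as vertices. Maurer and Bretz (2013) enlarged this class to *entangled graphs*, which are convex combinations of several graphs. Both are implemented in the gMCP software. The truncated Holm procedure is a convex combination of the Holm and Bonferroni procedures, and its realization by two entangled graphs goes back to the same work.

Qiu, Yu and Guo present family-based graphs as a more convenient description, without claiming that they yield a larger class of procedures. They suggest that a design can be converted to a hypothesis-level graph for execution. For a related procedure with retesting, Qiu, Guo and Sarkar (2026) show that one particular matched graph gives different decisions, and they note that other graphs are not excluded. We know of no lower bound on the size of an entangled representation that grows with the design.

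In this paper we ask: **when can a family-based graph be converted, and how many hypothesis-level graphs does the conversion take?** We answer for local procedures that can themselves be run as entangled graphs.

1. For designs built from graphical and truncated Holm procedures, we characterize when one graph suffices. We give exponential upper and lower bounds, which coincide in many cases. The nine-hypothesis example of Qiu, Yu and Guo needs exactly four graphs.
2. For a finite library of local procedures, we prove that the worst-case number of graphs is either bounded or exponential in the number $n$ of layers. A property of the error rate functions decides which.
3. For such a library, $O(\varepsilon^{-2}\log n)$ graphs suffice if a fraction $\varepsilon$ of the level may be sacrificed. In the exponential case this is optimal up to a factor of order $\log(1/\varepsilon)$, for small $\varepsilon$ and $n\ge1+\varepsilon^{-2}$.

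The lower bounds allow arbitrary hypothesis-level graphs, including those with cycles, backward edges and infinitesimal edges.

Several of our tools are borrowed. Graphical weights are hitting probabilities of a random walk (see Hartog and Lei, 2025). The same probabilities define the Markov chain choice model of Blanchet, Gallego and Goyal (2016), whose representation by random lists is due to Berbeglia (2016). We invert that representation as in Block and Marschak (1960) and Falmagne (1978). The logarithmic lower bound adapts the rank arguments of Welch (1974) and Alon (2009). The matching upper bound uses random sampling, as in the additive approximation of choice models by Chierichetti, Kumar and Tomkins (2021), with one extra component to obtain a relative error.

Section 1.1 gives the motivating calculation and Section 1.2 fixes notation. Section 2 states the results, and Sections 3 and 4 apply them. Section 5 concludes. Proofs are in the Appendix.

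### 1.1 Heuristics

In a family of $m$ hypotheses, the truncated Holm procedure with parameter $\gamma\in[0,1]$ gives each member of the unrejected set $A$ the weight
$$
\frac{\gamma}{|A|}+\frac{1-\gamma}{m}.
$$
For $m=2$ this is a graph, with initial weights $1/2$ and an edge of weight $\gamma$ in each direction.

For $m=3$, try initial weights $1/3$ and a common edge weight $g$. The weights after one and two rejections are $(1+g)/3$ and $(1+g)/\{3(1-g)\}$. Matching the first requires $g=\gamma/2$, and matching the second requires $g=\gamma/(1+\gamma)$. These agree only for $\gamma\in\{0,1\}$.

The difficulty is one of memory. A portion of the level that arrives at a hypothesis must either leave the family next, as under Bonferroni, or visit the whole family, as under Holm. A graph cannot record which. Entangling two graphs stores this one bit, and a chain of $d$ such families appears to need $d$ bits. However, asymmetric graphs can carry information in the vertex through which a family is entered or left. Remark 2.1 shows that this sometimes saves an exponential factor.

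### 1.2 Basic Notation and Framework

Let $V$ be a finite set of hypotheses with $p$-values $p\in(0,1]^V$, and fix $\alpha\in(0,1)$. A *weighting strategy* $w$ assigns weights $w_i(J)\ge0$ to $i\in J\subseteq V$, such that
$$
f_w(J):=\sum_{i\in J}w_i(J)\le1,\qquad w_i(J)\ge w_i(J')\quad\text{for } i\in J\subseteq J'.
$$
The associated procedure starts from $J=V$ and repeatedly rejects and removes any $i$ with $p_i\le\alpha w_i(J)$. Its rejection set $R_w(\alpha,p)$ does not depend on the order of removal, and it strongly controls the familywise error rate (Hommel, Bretz and Maurer, 2007).

**Hypothesis-level graphs.** Initial weights with sum at most one and a substochastic transition matrix define a random walk on $V$, which may stop or fail to start. Deleting a vertex by the updating rule of Bretz et al. (2009) amounts to observing this walk only on the remaining vertices. The resulting weights are
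$$
w_i(J)=\Pr\{\text{the walk visits }J\text{, and does so first at }i\}.
$$
We call such a strategy an *ordinary graph*. A *graph* is any limit of ordinary graphs, which accommodates infinitesimal edges. The Bonferroni, Holm, fixed-sequence and fallback procedures are graphs.

An *entangled graph with $K$ components* is a convex combination $\sum_{c=1}^K\lambda_cw^c$ of $K$ graphs.

**Family-based graphs.** The hypotheses are partitioned into families, which are arranged in layers. Family $F$ has initial level $a_F\alpha$, where $a_F\ge0$ and $\sum_Fa_F\le1$. The transition coefficients $g_{FF'}\ge0$ vanish unless $F'$ lies in a later layer than $F$, and $\sum_{F'}g_{FF'}\le1$. We assume the following throughout.

**Condition 1.1 (Local procedures).** Each family $F$ is tested by an entangled graph $v^F$ on $F$. At level $\beta$, its error rate function is taken to be the Bonferroni bound $e_F^*(A)=\beta f_F(A)$, where $f_F=f_{v^F}$.

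These are the bounds that Qiu, Yu and Guo use for the Bonferroni, Holm, fixed-sequence and truncated Holm procedures.

Families are tested layer by layer. If $F$ is tested at level $\beta$ and accepts $A$, it passes $\{\beta-e_F^*(A)\}g_{FF'}$ to $F'$. By Lemma A.1, this procedure $\mathcal F$ has the weighting strategy
$$
w_i(J)=\ell_F(J)\,v_i^F(J\cap F)\quad(i\in J\cap F),\qquad
\ell_F(J)=a_F+\sum_{F'}\ell_{F'}(J)\{1-f_{F'}(J\cap F')\}\,g_{F'F}.\tag{1}
$$

We use the following terms.

- An *active path* starts at a family with $a_F>0$ and follows positive transition coefficients.
- A family is *terminal* if all its outgoing coefficients vanish.
- A design is *lossless* if $\sum_Fa_F=1$, every nonterminal family has $\sum_{F'}g_{FF'}=1$, and every terminal family has $f_F(F)=1$.
- A *chain* has one family $F_k$ per layer, with $a_{F_1}=1$ and $g_{F_kF_{k+1}}=1$.

**Definition 1.1 (Translation numbers).** Let $\kappa(\mathcal F)$ be the least number of components of an entangled graph $\hat w$ such that $R_{\hat w}(\alpha,p)=R_w(\alpha,p)$ for all $p$. For $0\le\varepsilon<1$, let $\kappa_\varepsilon(\mathcal F)$ be the least number such that
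$$
R_{\hat w}(\alpha,p)\supseteq R_w((1-\varepsilon)\alpha,p)\quad\text{for all }p.
$$

Thus $\kappa_0$ counts the graphs needed to be uniformly at least as powerful as $\mathcal F$, and $\kappa_\varepsilon\le\kappa_0\le\kappa$. By Lemma A.2, none of these numbers depends on $\alpha$.

## 2 Methodology

We first treat truncated Holm families, for which the bounds are explicit, and then general local procedures.

### 2.1 Designs with truncated Holm families

Call a family *critical* if it has at least three hypotheses and uses the truncated Holm procedure with $0<\gamma<1$. The parameter may differ between families.

**Theorem 2.1.** *Suppose that each local procedure of $\mathcal F$ is a graph or a truncated Holm procedure. Let $d$ be the largest number of critical families on an active path.*

*(a) We have $\kappa(\mathcal F)\le2^d$.*

*(b) Suppose that an active path contains $r\ge1$ critical families, of sizes $m_1,\dots,m_r$ in this order. Then*
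$$
\kappa(\mathcal F)\ge2\prod_{k=1}^{r-1}\Big(2-\frac2{m_k}\Big).
$$
*If $m_k>2^k$ for all $k<r$, then $\kappa(\mathcal F)\ge2^r$.*

*(c) If $\mathcal F$ is lossless and none of these $r$ families is terminal, the bounds in (b) also hold for $\kappa_0(\mathcal F)$.*

In particular, $\kappa(\mathcal F)=1$ if and only if $d=0$, and otherwise $\kappa(\mathcal F)\ge2(4/3)^{d-1}$. The equality $\kappa(\mathcal F)=2^d$ holds whenever $d\le2$, and whenever every critical family has more than $2^{d-1}$ hypotheses.

**Remark 2.1.** The equality $\kappa=2^d$ can fail for small families. For even $d$, a chain of $d$ critical families of size three with a common $\gamma$ satisfies $\kappa\le36\cdot3^{d/2}$. This is less than $2^d$ for $d\ge26$.

Theorem 2.1 and Remark 2.1 are proved in Appendix A.2.

### 2.2 General multi-layer designs

Let $\mathcal L$ be a finite library of local procedures, each an entangled graph. We assume that $\mathcal L$ contains the unadjusted test of a single hypothesis. We also assume that every hypothesis can be rejected, that is, $v_i(\{i\})>0$ for all $v\in\mathcal L$ and all $i$.

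Let $K(n)$ and $K_\varepsilon(n)$ be the suprema of $\kappa$ and $\kappa_\varepsilon$ over family-based graphs with at most $n$ layers and local procedures from $\mathcal L$. The number of families per layer is unrestricted.

**Definition 2.1.** A local procedure $v$ is *homogeneous* if it is a convex combination of graphs $v^c$ that all have the same error rate function, so that $f_{v^c}=f_v$ for every $c$.

**Theorem 2.2.** *Let $\mathcal L$ be as above.*

*(a) If every member of $\mathcal L$ is homogeneous, then $\sup_nK(n)<\infty$.*

*(b) Otherwise there are $\delta>0$ and $T<\infty$, depending only on $\mathcal L$, such that*
$$
e^{2\delta(n-1)}\le K_0(n)\le K(n)\le T^n\qquad\text{for all }n\ge2.
$$

Every graph is homogeneous, and Case 3.3 gives a homogeneous procedure that is not a graph. By Theorems 2.1(b) and 2.2(a), the procedure of a critical family is not homogeneous.

The exponential cost disappears when a small part of the level may be given up.

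**Theorem 2.3.** *Let $\mathcal L$ be as above. There are positive constants $c_0,C_0,\varepsilon_0$, depending only on $\mathcal L$, with the following properties.*

*(a) For all $n\ge2$ and $0<\varepsilon<1$,*
$$
K_\varepsilon(n)\le C_0\,\frac{\log n}{\varepsilon^2}.
$$
*If each member of $\mathcal L$ is a graph or a truncated Holm procedure, the entangled graph can also be chosen to respect all gates: $\hat w_i(J)=0$ whenever $w_i(J)=0$.*

*(b) If some member of $\mathcal L$ is not homogeneous, then for $0<\varepsilon\le\varepsilon_0$ and $n\ge1+\varepsilon^{-2}$,*
$$
K_\varepsilon(n)\ge c_0\,\frac{\log n}{\varepsilon^2\log(1/\varepsilon)}.
$$

The proofs are in Appendices A.3 and A.4. Both lower bounds already hold for a chain of $n-1$ copies of one nonhomogeneous procedure followed by a single hypothesis. They therefore also apply to classical multistage gatekeeping.

## 3 Case Studies

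**Case 3.1.** The three case studies of Qiu, Yu and Guo use only Bonferroni, Holm and weighted Holm procedures. Their simulation uses truncated Holm in a family of size two. All these designs have $d=0$, so each is equivalent to a single graph. This is consistent with the identical error rates and powers reported there for the two representations.

**Case 3.2.** Their motivating example is a chain of three families of size three. The first two use truncated Holm and the last uses Holm. Their Figure 2 shows a schematic hypothesis-level graph with the edge weights left out. For $0<\gamma<1$, Theorem 2.1 gives
$$
\kappa=\kappa_0=4.
$$
No choice of edge weights, on that diagram or any other, reproduces the procedure. Moreover, every entangled graph with at most three components misses, for some $p$-values, a rejection that the family-based procedure makes.

**Case 3.3.** Let $v$ be the equal mixture of the fixed-sequence tests with orders $(1,2,3,4)$ and $(2,4,1,3)$. Both have $f(A)=1$ for nonempty $A$, so $v$ is homogeneous.

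It is not a graph. If it were, Lemma A.3 with $Z=\{4\}$ would give a graph on $\{1,2,3\}$ with the weights of the equal mixture of the lists $(1,2,3)$ and $(2)$. Lemma A.4, with $x=2$ and $B=\{1\}$, would then give $0\ge1/4$.

The proof of Theorem 2.2(a) shows that two graphs suffice for any design built from copies of $v$, however many layers it has.

## 4 A Clinical Trial Example

Consider Procedure 2 for the Type II diabetes trial in Qiu, Yu and Guo, with Holm-type tests in place of the Hochberg-type tests. There are three families of three dose–placebo comparisons. Their initial levels are $0.04$, $0.005$ and $0.005$, and the transition coefficients are $g_{12}=0.8$, $g_{13}=0.2$ and $g_{23}=1$. Families $F_1$ and $F_2$ use truncated Holm with $\gamma=0.6$, and $F_3$ uses Holm.

The design is lossless and has two nonterminal critical families on one path, so $\kappa=\kappa_0=4$. A smallest translation keeps the family-level coefficients and uses the four combinations below. Each combination is a single graph by Lemma A.1. The last two columns give the levels when only $H_{22}$ and the hypotheses of $F_3$ remain.

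| Test in $F_1$ | Test in $F_2$ | $\lambda_c$ | Level of $H_{22}$ | Total level of $F_3$ |
|---|---|---|---|---|
| Holm | Holm | 0.36 | 0.0370 | 0.0130 |
| Holm | Bonferroni | 0.24 | 0.0123 | 0.0377 |
| Bonferroni | Holm | 0.24 | 0.0370 | 0.0130 |
| Bonferroni | Bonferroni | 0.16 | 0.0123 | 0.0377 |
| Weighted average | | | 0.0271 | 0.0229 |

The averages equal the levels given by (1). The observed value $p_{22}=0.026$ is below $0.0271$, and both implementations reject every hypothesis except $H_{33}$.

## 5 Conclusions

Family-based graphs describe procedures that no single hypothesis-level graph can describe, and they can be exponentially more compact than entangled graphs. For a finite library of entangled local procedures, this happens exactly when one of them cannot be split into graphs without changing its error rate function.

The results have limitations. For small critical families and $d\ge3$, we have not determined $\kappa$ exactly. A factor $\log(1/\varepsilon)$ separates the bounds in Theorem 2.3, and the constant $\delta$ comes from a compactness argument. The lower bounds concern decisions for all $p$-values, so they do not measure a loss of power under a given alternative. Hochberg-type and parametric local procedures fall outside Condition 1.1.

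## Appendix

### A.1 Preliminary lemmas

A *list* is a possibly empty sequence of distinct hypotheses. A random list *represents* $w$ if
$$
w_i(J)=\Pr\{i\text{ is the first entry of the list that belongs to }J\}.
$$
An ordinary graph is represented by the order of first visits of its walk. For a limit of ordinary graphs, we use a subsequential limit of these laws. Mixing gives a representation of every entangled graph. Conversely, every random list defines an entangled graph, because a fixed list defines a fixed-sequence test.

Let $S$ be the set of entries of the list, and for $x\in S$ let $D_x$ be the set of entries before $x$. Then
$$
\Pr\{S\cap J=\emptyset\}=1-f_w(J),\qquad
\Pr\{x\in S,\ D_x\cap J=\emptyset\}=w_x(J\cup\{x\})\quad(x\notin J).\tag{2}
$$
By inclusion–exclusion, the weights determine $\Pr\{S=B\}$ and $\Pr\{x\in S,D_x=B\}$ for all $B$.

The *route* of a family-based graph is the random path of families that starts at $F$ with probability $a_F$ and moves from $F$ to $F'$ with probability $g_{FF'}$. It is empty with probability $a_0=1-\sum_Fa_F$, and from $F$ it stops with probability $g_{F0}=1-\sum_{F'}g_{FF'}$.

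**Lemma A.1.** *The weights (1) are represented by concatenating independent local lists along the route, and their procedure is $\mathcal F$. If all local procedures are graphs, then (1) is a graph.*

*Proof.* By induction over layers, $\ell_F(J)$ is the probability that the route reaches $F$ and all earlier local lists avoid $J$. This proves the representation, and in particular (1) is a weighting strategy.

Run its procedure layer by layer. Since $\ell_F(J)$ depends only on earlier layers, each family is tested at the level that $\mathcal F$ gives it. Rejections in other families of the same layer, or in later layers, do not change its weights. Hence no rejection is possible after one pass, and the two procedures agree.

For the last claim, (1) is continuous in the local weights and the set of graphs is closed. We may therefore assume that the local graphs are ordinary. Multiplying their transition matrices by a factor that increases to one, we may also assume that every local walk stops almost surely. Running these walks one after another along the route then gives a Markov chain on $V$. Its order of first visits is the concatenated list. $\square$

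**Lemma A.2.** *Let $w$ and $\hat w$ be entangled graphs and let $0\le\varepsilon<1$. Then $R_{\hat w}(\alpha,p)\supseteq R_w((1-\varepsilon)\alpha,p)$ for all $p$ if and only if $\hat w\ge(1-\varepsilon)w$ coordinatewise. In particular, equal decisions imply equal weights.*

*Proof.* If $\hat w\ge(1-\varepsilon)w$, every sequence of rejections made by $w$ at level $\beta=(1-\varepsilon)\alpha$ is available to $\hat w$ at level $\alpha$.

Conversely, fix $i\in J$ with $w_i(J)>0$. Set $p_i=\beta w_i(J)$, and set $p_j=1$ for $j\in J\setminus\{i\}$. Outside $J$, take $p$-values smaller than $\beta$ times the least positive weight of $w$.

Suppose that the set $A$ accepted by $w$ at level $\beta$ contains $i$. Then $A\supseteq J$, and $w_j(A)=0$ for $j\in A\setminus J$. Almost surely, the first entry of the list in $A$, if there is one, lies in $J$. Thus $w_i(A)=w_i(J)$ and $i$ could be rejected, a contradiction.

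So $w$ rejects $i$, and therefore $\hat w$ does too. It does so while all of $J$ remains, so monotonicity gives $p_i\le\alpha\hat w_i(J)$. $\square$

**Lemma A.3.** *(i) If $w$ is a graph and $U,Z\subseteq V$ are disjoint, the weights $w_i(J\cup Z)$, $i\in J\subseteq U$, form a graph on $U$.*

*(ii) Let $w,\hat w$ be entangled graphs with $\hat w\ge(1-\varepsilon)w$, and suppose that $f_w(Z)=1$. Then*
$$
\Big|\sum_{i\in I}\{\hat w_i(J\cup Z)-w_i(J\cup Z)\}\Big|\le\varepsilon\qquad\text{for all }J\text{ and all }I\subseteq J\cup Z.
$$

*Proof.* (i) Stop the walk when it enters $Z$, observe it only on $U$, and discard consecutive repetitions. The result is a Markov chain on $U$ with the stated hitting probabilities. The claim passes to limits.

(ii) Write $q$ and $\hat q$ for the total weight of $I$ under the two strategies. By (2), $f_w(J\cup Z)=1$. Hence $(1-\varepsilon)q\le\hat q\le1-(1-\varepsilon)(1-q)$. $\square$

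**Lemma A.4.** *For the list of a graph, and any $x\in W\subseteq V$ and $B\subseteq W\setminus\{x\}$,*
$$
\Pr\{S\cap W=B\cup\{x\}\}\ \ge\ \Pr\{x\in S,\ D_x\cap W=B\}\,\Pr\{S\cap W=\{x\}\}.
$$

*Proof.* For an ordinary graph, let $h$ be the probability that the walk started at $x$ never visits $W\setminus\{x\}$. Apply the strong Markov property at the first visit to $x$. It shows that the left side is at least $h\Pr\{x\in S,D_x\cap W=B\}$, and that $\Pr\{S\cap W=\{x\}\}\le h$. The inequality passes to limits. $\square$

### A.2 Proof of Theorem 2.1

**Step 1: The upper bound.** Families on no active path receive no level, so we may replace their local procedures by graphs. Define the *rank* of a remaining critical family as the largest number of critical families on an active path ending there. Ranks lie in $\{1,\dots,d\}$ and increase strictly along active paths.

Given the route, draw independent bits $b_1,\dots,b_d$. If the route contains a critical family $F$ of rank $k$, let $b_k=1$ with probability $\gamma_F$. Otherwise let $b_k$ be fair. In a critical family of rank $k$, use the Holm list if $b_k=1$ and the Bonferroni list if $b_k=0$. By Lemma A.1, the concatenated list represents $w$.

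Now condition on $b$. The probability of a route becomes proportional to its original probability times $\prod_{F\in\text{route}}\tau_F$. Here $\tau_F=1$ for noncritical families, and $\tau_F$ equals $2\gamma_F$ or $2(1-\gamma_F)$ for a critical family whose bit is $1$ or $0$. Working backward through the layers, define
$$
h_F=\tau_F\Big(g_{F0}+\sum_{F'}g_{FF'}h_{F'}\Big)>0,\qquad h_0=a_0+\sum_Fa_Fh_F .
$$
Put $a_F'=a_Fh_F/h_0$ and $g'_{FF'}=\tau_Fg_{FF'}h_{F'}/h_F$. These are valid coefficients, with $a_0'=a_0/h_0$ and $g'_{F0}=\tau_Fg_{F0}/h_F$. Their product along a route telescopes to the conditional probability of that route.

Given $b$, the list is therefore that of a family-based graph whose local procedures are all graphs. By Lemma A.1, its weights form a graph. Averaging over the $2^d$ values of $b$ proves (a).

**Step 2: Reduction for the lower bounds.** Let $U_1,\dots,U_r$ be the critical families in (b), and let $U$ be their union. We claim that in both (b) and (c), a translation with $K$ components gives graphs $w^c$ on $U$ with
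$$
\sum_{c=1}^K\lambda_cw^c_i(J)=w_i(J),\qquad i\in J\subseteq U.\tag{3}
$$
In (b), this follows from Lemma A.2 and Lemma A.3(i) with $Z=\emptyset$.

In (c), let $Z$ be the union of the terminal families. Losslessness gives $f_w(Z)=1$. Terminal families pass on no level, so $w_i(J\cup Z)=w_i(J)$ for $i\in J\subseteq U$. Now (3) follows from Lemmas A.2 and A.3 with $\varepsilon=0$.

We may assume that all $\lambda_c>0$. From here on, lists are restricted to $U$.

**Step 3: What one component can produce.** Put $S_k=S\cap U_k$. The Holm list is a uniformly random ordering of the family, and the Bonferroni list is one uniformly random member. Under $w$, therefore, $S_k$ is empty, a singleton or $U_k$. Also, no member of $U_r$ precedes a member of $U\setminus U_r$. By (2) and (3), both statements hold almost surely in every component.

Call $x\in U_k$ *solitary* in a component if $S_k=\{x\}$ has positive probability there. Call it *interior* if, with positive probability, $x\in S$ and $1\le|D_x\cap U_k|\le m_k-2$. If $x$ were both, Lemma A.4 would give positive probability to $2\le|S_k|\le m_k-1$. Hence no hypothesis is both solitary and interior in the same component.

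If $S_k=U_k$ has positive probability in a component, so does some ordering of $U_k$. All but the first and last entries of that ordering are interior. At most two members of $U_k$ are then solitary.

Let $\Omega_k$ consist of $U_k$ and its $m_k$ singletons. Call a subset of $\Omega_k$ *admissible* if it omits $U_k$ or contains at most two singletons. A *box* is a product of admissible sets. We have shown that, in each component, the values of $(S_1,\dots,S_{r-1})$ in $\Omega=\Omega_1\times\dots\times\Omega_{r-1}$ that have positive probability lie in one box.

**Step 4: Two disjoint covers.** Fix distinct $x,y\in U_r$. For each $\omega\in\Omega$, both events
$$
\{S=\omega_1\cup\dots\cup\omega_{r-1}\cup\{x\}\},\qquad
\{x\in S,\ D_x=\omega_1\cup\dots\cup\omega_{r-1}\cup\{y\}\}
$$
have positive probability under $w$. By (2) and (3), each has positive probability in some component.

On either event, $(S_1,\dots,S_{r-1})=\omega$ almost surely. For the second event, this holds because no member of $U\setminus U_r$ follows $x$. The first event makes $x$ solitary, and the second makes it interior.

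Thus the boxes of the components in which $x$ is solitary cover $\Omega$. So do the boxes of the components in which $x$ is interior. These two sets of components are disjoint. Writing $N_k$ for the least number of boxes covering $\Omega_1\times\dots\times\Omega_k$, with $N_0=1$, we obtain $K\ge2N_{r-1}$.

**Step 5: Counting boxes.** In a cover with $N_k$ boxes, suppose that $h$ boxes have $U_k$ in their last factor. The slice $\omega_k=U_k$ must be covered, so $h\ge N_{k-1}$.

Some singleton of $U_k$ belongs to the last factor of at most $2h/m_k$ of these $h$ boxes. Its slice must also be covered, so $N_k-h+2h/m_k\ge N_{k-1}$. Hence
$$
N_k\ge N_{k-1}+\Big(1-\frac2{m_k}\Big)h\ge\Big(2-\frac2{m_k}\Big)N_{k-1}.
$$
This gives the product bound. If $N_{k-1}\ge2^{k-1}$ and $m_k>2^k$, it gives $N_k>2^k-1$, and so $N_k\ge2^k$. This completes the proof of (b) and (c). $\square$

**Proof of Remark 2.1.** Consider consecutive families $\{1,2,3\}$ and $\{1',2',3'\}$ in the chain. Their pair of listed sets takes 16 values. Each value arises exactly once among the following three groups of lists.

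- One of $(1)$, $(2)$, $(1,3,2)$, followed by one of $(1')$, $(2')$, $(1',3',2')$.
- The lists $(1,3')$, $(2,3')$, $(3,3')$, $(3,1',2',3')$.
- The lists $(3,1,2,3')$, $(3,1')$, $(3,2')$.

Give each list the probability that the two-family chain gives to its pair of sets. Conditionally on the group, the list is the trajectory of a Markov chain. In the first group, this uses the independence of its two parts. We thus obtain an entangled graph $Q$ with three components and the correct law of $S$.

Relabel within each family in all 36 ways. The resulting strategies $Q^\sigma$ have the same law of $S$, and hence the same error rate function. Their average is the two-family chain, since averaging makes the orders within families uniform and independent.

Now view the whole design as a chain of $d/2$ such blocks. By (1), it is the average over $\sigma$ of the chains that use $Q^\sigma$ in every block. By Lemma A.1, each of these is a mixture of $3^{d/2}$ graphs. $\square$

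### A.3 Proof of Theorem 2.2

**Step 1: Upper bounds.** Choose a decomposition into graphs for each member of $\mathcal L$. Taking the product of the mixing distributions, we can write
$$
v=\sum_{t=1}^T\pi_tv^t\qquad(v\in\mathcal L),\tag{4}
$$
with the same positive probabilities $\pi_t$ for every $v$.

For $\xi\in\{1,\dots,T\}^n$, let $w^\xi$ be obtained from $\mathcal F$ by replacing each local procedure $v$ in layer $k$ by $v^{\xi_k}$. It is a graph by Lemma A.1. A route meets each layer at most once. Hence $\mathbb E\,w^\xi=w$ when the $\xi_k$ are independent with law $\pi$, and $K(n)\le T^n$.

If all members of $\mathcal L$ are homogeneous, choose (4) with $f_{v^t}=f_v$. The replacement then leaves every $\ell_F(J)$ in (1) unchanged. So $w=\sum_t\pi_tw^{(t,\dots,t)}$ and $K(n)\le T$. This proves (a).

**Step 2: Separation.** Let $v\in\mathcal L$ be nonhomogeneous. We claim that there is $\delta\in(0,1]$ with the following property. Whenever graphs $v^c$ and probabilities $\lambda_c$ satisfy $\|\sum_c\lambda_cv^c-v\|_\infty\le\delta$, some set $A$ satisfies
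$$
\sum_c\lambda_c\{f_{v^c}(A)-f_v(A)\}^2\ge\delta.\tag{5}
$$

Otherwise, take counterexamples with $\delta\to0$. They are probability measures on the compact set of graphs on this family, so a subsequence converges weakly. The limit has mean $v$ and is supported on the compact set of graphs with error rate function $f_v$. The mean of a probability measure on a compact subset of Euclidean space lies in its convex hull. Thus $v$ would be homogeneous, a contradiction.

**Step 3: Indicators attached to a translation.** Consider the chain of $d=n-1$ families $F_1,\dots,F_d$, each using $v$, followed by a single hypothesis $z$. Let $\hat w=\sum_{c=1}^K\lambda_cw^c$ satisfy $\hat w\ge(1-\varepsilon)w$, where $0\le\varepsilon\le\delta$. By Lemma A.2, it suffices to bound $K$ from below.

We have $f_w(\{z\})=1$, and $w_i(A\cup\{z\})=v_i(A)$ for $i\in A\subseteq F_k$. By Lemma A.3, the weights $w_i^c(A\cup\{z\})$ form graphs on $F_k$ whose mixture is within $\varepsilon$ of $v$. Let $A_k\subseteq F_k$ be a set given by (5), and put $u_k=1-f_v(A_k)$.

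Draw an index $C$ with law $\lambda$. Given $C=c$, draw a list that represents the graph $J\mapsto w^c(J\cup\{z\})$ on $F_1\cup\dots\cup F_d$. Let $Y_k$ be the indicator that this list avoids $A_k$, and define
$$
\mu_{ck}=\mathbb E(Y_k\mid C=c)-u_k,\qquad\mu_c=(\mu_{c1},\dots,\mu_{cd})^{\mathsf T}.
$$
By (2) and (5),
$$
\sum_c\lambda_c\mu_{ck}^2\ge\delta\qquad\text{for every }k.\tag{6}
$$
For $I\subseteq\{1,\dots,d\}$ and $J=\bigcup_{k\in I}A_k$, formula (1) gives $1-\sum_{i\in J}w_i(J\cup\{z\})=\prod_{k\in I}u_k$. Lemma A.3(ii) therefore yields
$$
\Big|\,\mathbb E\prod_{k\in I}Y_k-\prod_{k\in I}u_k\Big|\le\varepsilon.\tag{7}
$$

**Step 4: The exponential bound.** Let $\varepsilon=0$. By (7), the $Y_k$ are independent with means $u_k$. For each fixed $c$, put $Z_c=\sum_k\mu_{ck}(Y_k-u_k)$. Hoeffding's lemma gives $\mathbb E\exp(4Z_c-2\|\mu_c\|^2)\le1$. Consequently,
$$
\mathbb E\exp(4Z_C-2\|\mu_C\|^2)\le\sum_{c=1}^K\mathbb E\exp(4Z_c-2\|\mu_c\|^2)\le K.
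$$
Conditioning on $C$ shows that $\mathbb EZ_C=\mathbb E\|\mu_C\|^2$, which is at least $\delta d$ by (6). Jensen's inequality gives $\log K\ge2\delta d$. This proves (b). $\square$

### A.4 Proof of Theorem 2.3

**Step 1: Expansion along paths.** Let $m$ be the largest family size in $\mathcal L$. Every hypothesis can be rejected, so by (2) we have $f_v(A)>0$ for all $v\in\mathcal L$ and all nonempty $A$. Choose $\theta\in(0,1)$ such that $1-f_v(A)\le\theta^3$ for all such $v$ and $A$.

Expanding (1) writes $w_i(J)$ as a sum over paths $F_1,\dots,F_q$ that end at the family of $i$. Each path contributes the nonnegative coefficient $a_{F_1}g_{F_1F_2}\cdots g_{F_{q-1}F_q}$ times
$$
\prod_{t<q}\{1-f_{F_t}(J\cap F_t)\}\cdot v_i^{F_q}(J\cap F_q).\tag{8}
$$
Suppose that exactly $j$ of $F_1,\dots,F_{q-1}$ meet $J$. The *pattern* of (8) records $i$ together with the layer, local procedure and subset for each of these $j$ families and for $F_q$. Hypotheses are labeled here by their positions within their families. There are at most $(Bn)^{j+1}$ patterns with a given $j$, where $B=|\mathcal L|\,m2^m$.

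Let $W$ be the value of (8) for the random graph $w^\xi$ of Appendix A.3. It lies in $[0,1]$ and depends only on $\xi$ and the pattern. Its mean $\rho$ is the value of (8) for $w$, and $\rho\le\theta^{3j}$.

**Step 2: Sampling with a reserve graph.** Replace every local procedure of $\mathcal F$ by the graph with constant weights $(1-\theta)/m$ and no edges. By Lemma A.1, this gives a graph $w^0$. Its value of (8) is at least
$$
\sigma_j=\theta^j(1-\theta)/m .
$$
Draw independent copies $\xi^{(1)},\dots,\xi^{(K)}$ of $\xi$, and set
$$
\hat w=\varepsilon w^0+\frac{1-\varepsilon}{K}\sum_{c=1}^Kw^{\xi^{(c)}}.
$$
All these graphs have the same path coefficients. Hence $\hat w\ge(1-\varepsilon)w$ provided that, for every pattern, the sample mean of $W$ satisfies $\overline W\ge\rho-\varepsilon\sigma_j$.

This inequality is automatic if $\rho=0$. Otherwise, the lower-tail Chernoff bound shows that it fails with probability at most
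$$
\exp\Big(-\frac{K\varepsilon^2\sigma_j^2}{2\rho}\Big)
\le\exp\Big(-\frac{K\varepsilon^2(1-\theta)^2\theta^{-j}}{2m^2}\Big)
\le\exp\Big(-\frac{K\varepsilon^2(1-\theta)^3(j+1)}{2m^2}\Big).
$$
The last step uses $\theta^{-j}\ge1+j(1-\theta)$. Take
$$
K=\big\lceil2m^2(1-\theta)^{-3}\varepsilon^{-2}\log(3Bn)\big\rceil.
$$
The probability that some pattern fails is then at most $\sum_{j\ge0}3^{-(j+1)}=1/2$. A suitable $\hat w$ with $K+1$ components therefore exists, and Lemma A.2 gives the bound in (a).

**Step 3: Respecting the gates.** Suppose that each member of $\mathcal L$ is a graph or a truncated Holm procedure. If none is critical, one graph is exact. Otherwise, in (4), split the critical procedures into Holm and Bonferroni and leave the others unchanged.

Take as $w^0$ the graph that uses Bonferroni in every critical family. Every component of $\hat w$ is now a value that $w^\xi$ takes with positive probability. Since $\mathbb E\,w^\xi=w$, each component vanishes wherever $w$ does.

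In (8), an earlier critical family $F$ that meets $J$ contributes $1-|J\cap F|/|F|$ times the indicator that it uses Bonferroni. Move these deterministic factors into the path coefficient, together with all factors from noncritical families. Let $j$ and the pattern now refer only to the earlier critical families that meet $J$, and to $F_q$.

The remaining variable $W$ lies in $[0,1]$. Its mean is at most $(1-\gamma_{\min})^j$, where $\gamma_{\min}$ is the least critical truncation parameter. Its value under $w^0$ is at least $1/m\ge\sigma_j$. Step 2 now applies with $\theta^3=1-\gamma_{\min}$. This completes (a).

**Step 4: Two covariance matrices.** For (b), use Step 3 of Appendix A.3 with $0<\varepsilon\le\varepsilon_0:=\delta/8$ and $d=n-1\ge\varepsilon^{-2}$. Define the $d\times d$ matrices
$$
M=\mathbb E(Y-u)(Y-u)^{\mathsf T},\qquad X=\sum_c\lambda_c\mu_c\mu_c^{\mathsf T}.
$$
Both $X$ and $M-X=\mathbb E\operatorname{Cov}(Y\mid C)$ are positive semidefinite. The rank of $X$ is at most $K$, and $X_{kk}\ge\delta$ by (6). Clearly $M_{kk}\le1$. For $k\ne l$,
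$$
M_{kl}=(\mathbb EY_kY_l-u_ku_l)-u_k(\mathbb EY_l-u_l)-u_l(\mathbb EY_k-u_k),
$$
so $|M_{kl}|\le3\varepsilon$ by (7).

**Step 5: The rank bound.** Let $s=\lfloor\log d/\{2\log(1/\varepsilon)\}\rfloor$. Then $s\ge1$ and $1/d\le\varepsilon^{2s}$. Write $\circ$ for entrywise products and powers. By the Schur product theorem,
$$
M^{\circ2s}-X^{\circ2s}=(M-X)\circ\sum_{t=0}^{2s-1}M^{\circ t}\circ X^{\circ(2s-1-t)}
$$
is positive semidefinite. Summing its entries gives
$$
\sum_{k,l}X_{kl}^{2s}\le\sum_{k,l}M_{kl}^{2s}\le d+d^2(3\varepsilon)^{2s}\le d^2(10\varepsilon^2)^s.
$$

The matrix $X^{\circ s}$ is a Gram matrix of symmetric $s$-tensors over $\mathbb R^K$. Its rank is thus at most $\binom{K+s-1}{s}\le\{e(K+s)/s\}^s$. Applying the Cauchy–Schwarz inequality to its eigenvalues,
$$
d^2\delta^{2s}\le(\operatorname{tr}X^{\circ s})^2\le\operatorname{rank}(X^{\circ s})\sum_{k,l}X_{kl}^{2s}
\le d^2\Big\{\frac{10e\,\varepsilon^2(K+s)}{s}\Big\}^s .
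$$
Since $\varepsilon\le\delta/8$ and $s\ge\log d/\{4\log(1/\varepsilon)\}$, it follows that
$$
K\ge s\Big(\frac{\delta^2}{10e\,\varepsilon^2}-1\Big)\ge\frac{s\,\delta^2}{60\,\varepsilon^2}\ge\frac{\delta^2\log d}{240\,\varepsilon^2\log(1/\varepsilon)}.
$$
As $\log d\ge\frac12\log n$, this proves (b). $\square$
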